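# On the Price of Adapting to Unknown Noise in Active Learning and Noisy Root Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers locating a threshold, or the root of a function, from adaptively chosen noisy queries when the strength of the signal near the threshold is unknown. Active learners that adapt to the Tsybakov noise exponent are known, but their guarantees exceed the minimax rates by logarithmic factors. We show that no such factor is necessary. The results go beyond earlier work in three ways: (i) we determine the sample complexity for *every* noise profile, including bounded and Tsybakov noise; (ii) *one* algorithm, which is not given the profile, accuracy, confidence or budget, attains all these bounds at once, up to universal constants in the budget and the accuracy; and (iii) a learner that must *decide when to stop* does pay for an unknown exponent, by a factor of order exactly $\log\log(1/\epsilon)$. We prove the lower bounds first and then give matching algorithms. For a known marginal distribution, we also remove the logarithms of the budget from the adaptive rates for VC classes with bounded disagreement coefficient and for halfspaces under log-concave distributions.

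## 1 Introduction

### 1.1 Background and motivation

Learning a threshold on an interval is the basic problem of active learning. A learner picks a point, receives a noisy indication of which side of the threshold it lies on, and picks the next point. With real-valued responses, this is the stochastic root-finding problem of Robbins and Monro [23]. In dose finding, for example, one looks for the dose at which the response rate crosses a target, and doses close to it give the least informative outcomes.

The difficulty depends on how fast the signal fades near the threshold. If it fades like the distance to the power $\kappa-1$, the minimax excess risk after $n$ labels is of order $n^{-\kappa/(2\kappa-2)}$ up to logarithms [6]. In practice $\kappa$ is unknown. Several algorithms adapt to it [14, 19, 21, 24], all with additional logarithmic factors.

It is not obvious that these factors can be removed. Unknown smoothness costs a logarithm in pointwise estimation [20], and an unknown gap costs an iterated logarithm in sequential testing [10]. An active learner must also decide how many labels to spend at each scale, and the right allocation depends on the noise. We ask what the exact price of this adaptation is.

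### 1.2 Models and problem statement

An instance consists of a threshold $\theta\in[0,1]$ and a response distribution with mean $f(x)$ at each $x\in[0,1]$.

*Assumptions.* **A1)** A query at $x$ returns a fresh response $Y$ with $\mathbb E e^{\lambda(Y-f(x))}\le e^{\lambda^2/2}$ for all real $\lambda$. This is automatic for *binary* instances, where $Y\in\{-1,1\}$. **A2)** We have $f(x)\le0$ for $x<\theta$ and $f(x)\ge0$ for $x>\theta$. The function $f$ need not be monotone or continuous.

A *profile* is a nondecreasing function $\Delta:(0,1]\to[0,1]$. An instance *has profile* $\Delta$ if
$$|f(x)|\ge\Delta(|x-\theta|)\quad\text{for all }x\ne\theta .$$
Bounded noise is the profile $\Delta(r)=\mu$. Tsybakov noise with parameters $(\mu,\kappa)$, where $\kappa>1$, is the profile $\Delta(r)=\mu r^{\kappa-1}$. For an integer $J\ge1$ with $\Delta(2^{-J})>0$, define
$$m_j:=\Delta(2^{-j})^{-2},\qquad H_J:=\sum_{j=1}^Jm_j,\qquad N_\Delta(J,\delta):=H_J+m_J\log(1/\delta).$$
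Note that $1\le m_1\le\dots\le m_J$. Logarithms are natural unless a base is shown. Unsubscripted constants $c,C>0$ are universal and may change between occurrences.

**Problem (Adaptive estimation).** Without knowing the profile, make $n$ adaptive queries and return an estimate $\hat\theta_n$ close to $\theta$.

We also consider algorithms that choose their own number of queries.

**Definition 1 ($(\epsilon,\delta)$-correct algorithms).** An algorithm is $(\epsilon,\delta)$-correct on a family of instances if, on each of them, it stops almost surely and its output satisfies $\mathbb P\{|\hat\theta-\theta|>\epsilon\}\le\delta$.

### 1.3 Main results

First, accuracy of order $2^{-J}$ requires $\Omega(N_\Delta(J,\delta))$ queries, even when the profile is known (Theorem 1).

Second, an algorithm with no input parameters attains this bound for all $\Delta$, $J$ and $\delta$ simultaneously (Theorem 6). Adaptation therefore costs only constants in estimation.

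Third, an algorithm that is $(\epsilon,\delta)$-correct for a whole interval of Tsybakov exponents must lose a factor $\log\log(1/\epsilon)$ at constant confidence, and this factor suffices (Theorems 2 and 8).

Fourth, the rate $n^{-\kappa/(2\kappa-2)}$ for the expected excess risk is attainable without knowing $\kappa$ for any VC class with bounded disagreement coefficient. For homogeneous halfspaces under isotropic log-concave distributions on $\mathbb R^d$, the rate is $(d/n)^{\kappa/(2\kappa-2)}$ (Theorem 9).

## 2 Related works

Binary search with a known noise level goes back to Burnashev and Zigangirov [5]. Feige et al. [11] solved it by a random walk that can backtrack, and Karp and Kleinberg [17] treated monotone sequences of coins. For $K$ positions and an unknown minimum gap $\mu$, Ren, Liu and Shroff [22] gave a search procedure using $O(\mu^{-2}(\log(K/\delta)+\log\log\mu^{-1}))$ comparisons. For a fixed budget and a fixed grid of monotone means, Cheshire, Ménard and Carpentier [9] obtained error probability $\exp(-cn\mu^2+C\log K)$ without knowing $\mu$. These bounds charge every scale at the minimum gap. They give $Jm_J$ where we obtain $H_J$, which loses a logarithm under Tsybakov noise.

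Castro and Nowak [6] proved the lower bound $n^{-\kappa/(2\kappa-2)}$ for thresholds, and an upper bound $(\log n/n)^{\kappa/(2\kappa-2)}$ for known $\kappa$. The closest works to ours adapt to $\kappa$: Hanneke [14] and Koltchinskii [19] for general classes, Ramdas and Singh [21] for thresholds, and Wang and Singh [24] for halfspaces. Their rates contain logarithmic factors in $n$, and the minimax analysis of Hanneke and Yang [15] also leaves logarithmic gaps. In contrast, our rates have no such factors.

In root finding, Frazier, Henderson and Waeber [12] combined bisection with sequential tests and obtained rates arbitrarily close to $n^{-1/2}$ at a simple root. Yu, Banerjee and Ritov [25] gave a bisection method that is asymptotically optimal at a simple root and improves on Robbins–Monro at flat or discontinuous ones. To our knowledge, no earlier method is optimal at finite sample sizes for all profiles.

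Our proofs use several existing ideas. Backtracking is from [11]. From [22] we use *attempting with error prevention*, in which an attempt made with too few samples is designed to abstain rather than err, together with its outer loop over guesses. Adjusting a scale according to the success of a noisy step is familiar from stochastic line search [7]. The proof of Theorem 2 follows Chen and Li's treatment [8] of Farrell's bound [10]. Section 5 uses disagreement-based and margin-based localization [2, 14], with confidence levels tied to the fraction of the budget in use, as in MOSS [1].

## 3 Lower bound analysis

### 3.1 Generic lower bound for a known profile

The first bound applies to algorithms that may be tailored to $\Delta$, $J$ and $\delta$. Full proofs of all results are in the supplementary material.

**Theorem 1 (Lower bound for every profile).** *Let $0<\Delta(2^{-J})\le1/2$ and $0<\delta\le1/10$. Suppose an algorithm is $(2^{-J}/8,\delta)$-correct on the binary instances with profile $\Delta$. Then on one of them it makes at least $N_\Delta(J,\delta)/10$ queries in expectation.*

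**Remark.** Some upper bound on $\Delta(2^{-J})$ is needed, since noiseless search has no dependence on $\delta$.

*Proof sketch.* We let the signal at $x$ depend on the deepest dyadic cell containing both $x$ and $\theta$. One query can carry information about several scales, so bounds for individual scales cannot simply be added. We apply Fano's inequality to every suffix of the binary expansion of $\theta$ and combine the results by summation by parts.

### 3.2 Model-specific lower bound for an unknown exponent

For known $\kappa$ and constant confidence, $O_\kappa(\mu^{-2}\epsilon^{2-2\kappa})$ queries give accuracy $\epsilon$. A stopping rule that is valid for a range of exponents cannot match this.

**Theorem 2 (Lower bound for stopping).** *Fix $\mu\in(0,1/2]$ and $1<\kappa_1<\kappa_2$, and let $\epsilon$ be sufficiently small. Suppose an algorithm is $(\epsilon,1/10)$-correct on all binary Tsybakov instances with parameters $(\mu,\kappa)$, $\kappa\in[\kappa_1,\kappa_2]$. Then for some such $\kappa$ and some instance with parameters $(\mu,\kappa)$, its expected number of queries is at least*
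$$\tfrac14\,\mu^{-2}(4\epsilon)^{2-2\kappa}\log\log(1/\epsilon).$$

*Proof sketch.* Different exponents force a fast algorithm to stop in disjoint time windows. Each window keeps substantial probability when the signal near the threshold is removed, and these probabilities would sum to more than one.

## 4 Algorithms and upper bounds for thresholds

The algorithm maintains a center, a grid spacing and a batch size. It tests nine grid points with a test that may abstain. A query below $0$ or above $1$ is answered internally by $-1$ or $1$, respectively, and still counts toward the budget. Write $w_j:=2^{1-j}$.

> **Subroutine 1: Sign-Test$(y,M)$.** Query $y$ a total of $M$ times. Return $+$ if the responses sum to at least $6\sqrt M$, return $-$ if they sum to at most $-6\sqrt M$, and abstain otherwise.

> **Algorithm 1: Zoom-Or-Retry (ZOR).** Initialize $x\gets1/2$, $j\gets1$, $\ell\gets0$. Repeat the following round.
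>
> 1. For $i=-4,\dots,4$, let $\sigma_i\gets$ Sign-Test$(x+iw_j,2^\ell)$.
> 2. Make the first move that applies.
>    - **IN.** If $\sigma_{i-1}=-$ and $\sigma_{i+1}=+$ for some $|i|\le3$, take the least such $i$. Replace $x$ by the projection of $x+iw_j$ onto $[0,1]$. Set $j\gets j+1$ and $\ell\gets\max\{\ell-1,0\}$.
>    - **OUT.** If $\sigma_3=-$ or $\sigma_{-3}=+$, set $j\gets\max\{j-1,1\}$ and $\ell\gets\max\{\ell-1,0\}$.
>    - **RETRY.** Set $j\gets\max\{j-1,1\}$ and $\ell\gets\ell+3$.
>
> Record the current center $x$ at every query. After $n$ queries, $\hat\theta_n$ is a median of the $n$ recorded centers.

Every test has constant confidence, so errors occur throughout the run and must be repaired. RETRY widens the grid, which stops errors made with small batches from accumulating. OUT lowers the batch size, which keeps long repairs cheap.

Let $(x_t,j_t,\ell_t)$ be the state at the start of round $t$, let $M_t:=2^{\ell_t}$, and let $\mathcal F_t$ be the history before that round. Define
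$$a_t:=\max\{i\in\{1,\dots,j_t\}:|x_t-\theta|\le2w_i\},\qquad z_t:=j_t-a_t,$$
$$v_t:=2j_t+\ell_t,\qquad u_t:=v_t-4z_t=2a_t-2z_t+\ell_t .$$
Here $a_t$ is the depth to which the center is accurate, and $z_t$ is the overshoot beyond that depth. A round is *honest* if it gives no $+$ to a point left of $\theta$ and no $-$ to a point right of $\theta$. The main observation is that $u_t$ increases in every honest round, however weak the signal is.

**Lemma 3 (Progress of one round).** *Given $\mathcal F_t$, round $t$ is honest with probability at least $1-2^{-16}$. In every round,*
$$v_{t+1}\le v_t+3,\qquad z_{t+1}\le z_t+3,\qquad u_{t+1}\ge u_t-11 .$$
*In an honest round, $z_{t+1}\le\max\{z_t-1,0\}$ and $u_{t+1}\ge u_t+1$.*

The next bound depends on the length of a range but not on its position. This is why no iterated logarithm appears.

**Lemma 4 (Occupation bound).** *For integers $2\le p\le q$, let $K(p,q)$ be the number of rounds with $v_t\ge p$ and $u_t\le q$. For every $s\ge0$,*
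$$\mathbb P\{K(p,q)>2(q-p+s)+9\}\le e^{-s}.$$

Now fix $J$, for the analysis only. Round $t$ is *settled* if $a_t\ge J$, that is, if $j_t\ge J$ and $|x_t-\theta|\le4\cdot2^{-J}$. It is *sharp* if every tested point $y$ with $|y-\theta|\ge2^{-\min\{j_t,J\}}$ receives the sign of $y-\theta$.

**Lemma 5 (Sharp rounds).** *A sharp round that is not settled does not end in RETRY. A sharp settled round is followed by a settled round.*

**Theorem 6 (Theoretical performance of ZOR).** *There is a universal constant $C_0$ with the following property. For every profile $\Delta$, every instance with that profile, every $J$ with $\Delta(2^{-J})>0$, every $\delta\in(0,1)$ and every $n\ge C_0N_\Delta(J,\delta)$,*
$$\mathbb P\{|\hat\theta_n-\theta|>4\cdot2^{-J}\}\le\delta .$$

**Remark.** (i) Theorems 1 and 6 differ by a universal factor in the budget and a factor $32$ in the accuracy. If $\Delta(r)/\Delta(r/2)$ is bounded, the second factor can be absorbed into the budget, with a constant depending on that bound. (ii) One run satisfies the guarantee for all $J$ and $\delta$, so the theorem controls the whole distribution of the error. (iii) We have not optimized the constants, which are large.

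**Corollary 7 (Rates without logarithms).** *Under Tsybakov noise with parameters $(\mu,\kappa)$, for all $\epsilon,p>0$,*
$$\mathbb P\{|\hat\theta_n-\theta|>\epsilon\}\le C_\kappa e^{-c_\kappa n\mu^2\epsilon^{2\kappa-2}},\qquad \mathbb E|\hat\theta_n-\theta|^p\le C_{\kappa,p}(\mu^2n)^{-p/(2\kappa-2)} .$$
*Under bounded noise, the same estimator satisfies $\mathbb E|\hat\theta_n-\theta|\le Ce^{-cn\mu^2}$.*

For $\mu\le1/2$, Theorem 1 shows that these rates cannot be improved, apart from constants, even with known parameters. Adding a verification step gives a stopping rule.

> **Algorithm 2: Verified-ZOR$(\epsilon,\delta)$.** For $k=1,2,\dots$:
>
> 1. Run ZOR afresh for $2^k$ queries and let $\hat\theta$ be its estimate.
> 2. Query each of $\hat\theta-\epsilon$ and $\hat\theta+\epsilon$ a total of $2^k$ times.
> 3. Let $b_k=\sqrt{2^{k+1}\log(2k^2/\delta)}$. Return $\hat\theta$ if the first sum is at most $-b_k$ and the second is at least $b_k$.

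**Theorem 8 (Theoretical performance of Verified-ZOR).** *Let $\delta\le1/2$. On every instance, Verified-ZOR returns an estimate with error above $\epsilon$ with probability at most $\delta$. If the instance has profile $\Delta$, $5\cdot2^{-J}\le\epsilon$ and $\Delta(2^{-J})>0$, its expected number of queries is*
$$O\big(N_\Delta(J,\delta)+m_J\log\log(16m_J)\big).$$

For fixed Tsybakov parameters and constant $\delta$, this is $O(\epsilon^{2-2\kappa}\log\log(1/\epsilon))$, which matches Theorem 2. For a constant profile it agrees with the search bound of [22].

## 5 Extensions to general hypothesis classes

For Tsybakov noise and a given budget, a simpler argument applies beyond one dimension. Let $(X,Y)$ have binary labels and marginal $P_X$. Let $\mathcal H$ be a class of VC dimension $d\ge1$ satisfying the usual measurability conditions. Write $R(h):=\mathbb P\{h(X)\ne Y\}$ and $\rho(h,h'):=P_X\{h\ne h'\}$. We assume that a minimizer $h^*$ of $R$ over $\mathcal H$ satisfies
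$$\rho(h,h^*)\le A\,(R(h)-R(h^*))^{1/\kappa}\quad\text{for all }h\in\mathcal H,\tag{1}$$
for unknown $A\ge1$ and $\kappa>1$. The classifier $h^*$ need not be Bayes optimal.

For $V\subseteq\mathcal H$, let $\mathrm{DIS}(V)$ be the set of points on which some two members of $V$ disagree. The disagreement coefficient [14] is
$$\vartheta:=\max\Big\{1,\ \sup_{r>0}r^{-1}P_X\big(\mathrm{DIS}(\{h:\rho(h,h^*)\le r\})\big)\Big\}.$$
Unlike [14, 19, 24], we take $P_X$ as known, which idealizes an unlimited supply of unlabeled data. By discarding unlabeled points, the learner can spend one label on an example conditioned on any region of positive mass.

**Theorem 9 (Adaptive rates for general classes).** *In each case below, an algorithm that is given only $\mathcal H$, $P_X$ and $n$ requests at most $n$ labels and, whenever (1) holds, returns $\hat h$ with*
$$\mathbb E R(\hat h)-R(h^*)\le C_\kappa\Big(\frac{A^2D}{n}\Big)^{\kappa/(2\kappa-2)} .$$

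*(a) For any class with $\vartheta<\infty$, we may take $D=C\vartheta d\log(e\vartheta)$.*

*(b) For homogeneous halfspaces in $\mathbb R^d$, $d\ge2$, with $P_X$ isotropic and log-concave, we may take $D=Cd$.*

**Remark.** For thresholds under the uniform marginal, $d=1$ and $\vartheta\le2$, and a Tsybakov profile implies (1). Part (a) therefore matches the excess-risk lower bound of [6]. Part (b) removes the polylogarithmic factors from the rate of [24].

*Proof sketch.* The $i$-th stage from the end uses a fraction $2^{-i}$ of the budget and fails with probability at most $\exp(-2^i)$. Each stage is a contraction for the logarithm of the excess risk. The loose accuracy of the early stages therefore costs only a constant factor at the end.

## 6 Conclusion

We determined the sample complexity of noisy threshold search for every profile and attained it with a single parameter-free algorithm. An unknown Tsybakov exponent costs a constant factor for estimation and an iterated logarithm for stopping. Adaptive rates without logarithms of the budget also hold for classes with bounded disagreement coefficient and for log-concave halfspaces. We do not know whether one algorithm can be optimal for all profiles and confidence levels in those classes.

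## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[2] M.-F. Balcan, A. Broder and T. Zhang. Margin based active learning. *COLT*, 2007.

[3] M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.

[4] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Mathématique*, 2002.

[5] M. Burnashev and K. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 1974.

[6] R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 2008.

[7] C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Mathematical Programming*, 2018.

[8] L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

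[9] J. Cheshire, P. Ménard and A. Carpentier. Problem dependent view on structured thresholding bandit problems. *ICML*, 2021.

[10] R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.

[11] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

[12] P. Frazier, S. Henderson and R. Waeber. Probabilistic bisection converges almost as quickly as stochastic approximation. *Mathematics of Operations Research*, 2019.

[13] E. Giné and A. Guillou. On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Annales de l'IHP Probabilités et Statistiques*, 2001.

[14] S. Hanneke. Rates of convergence in active learning. *Annals of Statistics*, 2011.

[15] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

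[16] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

[17] R. Karp and R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.

[18] A. Klivans, P. Long and A. Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. *RANDOM*, 2009.

[19] V. Koltchinskii. Rademacher complexities and bounding the excess risk in active learning. *JMLR*, 2010.

[20] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.

[21] A. Ramdas and A. Singh. Algorithmic connections between active learning and stochastic convex optimization. *ALT*, 2013.

[22] W. Ren, J. Liu and N. Shroff. On sample complexity upper and lower bounds for exact ranking from noisy comparisons. *NeurIPS*, 2019.

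[23] H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 1951.

[24] Y. Wang and A. Singh. Noise-adaptive margin-based active learning and lower bounds under Tsybakov noise condition. *AAAI*, 2016.

[25] Y. Yu, M. Banerjee and Y. Ritov. The root finding problem revisited: beyond the Robbins–Monro procedure. arXiv preprint, 2025.

# Supplementary material

## A Proofs

By A1, a sum of $M$ responses exceeds its mean by $b\ge0$ or more with probability at most $e^{-b^2/(2M)}$. The same holds for the lower tail.

Write $\mathrm{KL}(g,g')$ for the divergence between $\{-1,1\}$-valued responses with means $g$ and $g'$. Then
$$\mathrm{KL}(g,0)\le g^2\quad(|g|\le1),\qquad \mathrm{KL}(g,-g)=g\log\frac{1+g}{1-g}\le3g^2\quad(|g|\le\tfrac12).\tag{2}$$
We also use the chain rule: the divergence between two laws of the transcript equals the expected sum, under the first law, of the divergences at the queried points.

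### A.1 Proof of Theorem 1

Suppose the expected number of queries is at most $n$ on every binary instance with profile $\Delta$.

**Step 1: the instances.** The cells of depth $k$ are the $2^k$ dyadic intervals that partition $[0,1]$. Draw $\theta$ uniformly from the midpoints of the cells of depth $J+1$. Let $k(x)$ be the largest $k\in\{0,\dots,J\}$ such that $x$ and $\theta$ lie in the same cell of depth $k$. Set
$$f(x)=\operatorname{sign}(x-\theta)\,\Delta(2^{-k(x)}),\qquad \operatorname{sign}(0):=1 .$$
Since $|x-\theta|\le2^{-k(x)}$, this instance has profile $\Delta$. The midpoints are $2^{-J}/2$ apart, so rounding the output identifies $\theta$ with probability at least $1-\delta$.

**Step 2: information about each suffix.** Let $T_i$ be the number of queries with $k(x)=i$. Fix $k\in\{1,\dots,J\}$ and let $I_k$ be the cell of depth $k$ containing $\theta$. Given $I_k$, the threshold is uniform on $2^{J+1-k}$ values. The binary entropy of $1/10$ is below $0.33$, so Fano's inequality gives
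$$I(\theta;\text{transcript}\mid I_k)\ge0.9(J+1-k)\log2-0.33\ge(J+1-k)/4 .$$

Outside $I_k$, the function $f$ is determined by $I_k$. Consider the reference law that uses this function outside $I_k$ and mean zero inside. Mutual information is at most the average divergence to any reference law. By the chain rule and (2),
$$\sum_{i=k}^J\frac{\mathbb ET_i}{m_i}\ge\frac{J+1-k}{4}.$$
Put $m_0:=0$, multiply by $m_k-m_{k-1}\ge0$, and sum over $k$. The left side becomes $\sum_{i=1}^J\mathbb ET_i\le n$ and the right side becomes $H_J/4$. Hence $H_J\le4n$.

**Step 3: the confidence term.** Take the two midpoints in one cell of depth $J$. Their instances differ only at points where the means are $\pm\Delta(2^{-J})$. The algorithm distinguishes them with error at most $\delta$. By (2) and data processing,
$$\frac{3n}{m_J}\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac12\log\frac1\delta .$$
Thus $m_J\log(1/\delta)\le6n$. Together with Step 2, this gives $N_\Delta(J,\delta)\le10n$. ∎

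### A.2 Proof of Theorem 2

Let $L:=\log(1/\epsilon)$ and let $T$ be the number of queries. Let $\mathbb P_g$ be the law under which $f=g$ on $[0,4\epsilon]$ and $f=1$ elsewhere. For $g=\mu(4\epsilon)^{\kappa-1}$, both $\mathbb P_g$ and $\mathbb P_{-g}$ are Tsybakov instances with parameters $(\mu,\kappa)$. Their thresholds are $0$ and $4\epsilon$. Suppose, for a contradiction, that $\mathbb E_gT\le\frac14g^{-2}\log L$ for every such $g$ with $\kappa\in[\kappa_1,\kappa_2]$.

**Step 1: a window for the stopping time.** Put $t:=g^{-2}/150$. By (2) and Pinsker's inequality, the laws under $\mathbb P_g$ and $\mathbb P_{-g}$ of the run truncated at $\lfloor t\rfloor$ queries are within $0.1$ in total variation. The event $\{T\le t,\ \hat\theta\le\epsilon\}$ has probability at most $0.1$ under $\mathbb P_{-g}$, and hence at most $0.2$ under $\mathbb P_g$. Therefore $\mathbb P_g\{T\le t\}\le0.3$. By Markov's inequality, the event
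$$E_g:=\{g^{-2}/150<T\le\tfrac54g^{-2}\log L\}$$
has $\mathbb P_g(E_g)\ge1/2$.

**Step 2: change of measure.** Truncate the run at the upper end of this window. By (2), the divergence from $\mathbb P_g$ to $\mathbb P_0$ is at most $\frac14\log L$. Data processing gives
$$\tfrac12\log\frac1{\mathbb P_0(E_g)}-\log2\le\tfrac14\log L,$$
so $\mathbb P_0(E_g)\ge1/(4\sqrt L)$.

**Step 3: counting.** The admissible values of $g$ contain a geometric sequence with ratio $1/L$ and at least $(\kappa_2-\kappa_1)\log(1/(4\epsilon))/\log L$ terms. For large $L$, the corresponding events $E_g$ are disjoint and there are more than $4\sqrt L$ of them. Their probabilities under $\mathbb P_0$ then sum to more than one, a contradiction. ∎

### A.3 Proof of Lemma 3

By A2, each test gives a forbidden sign with probability at most $e^{-18}$, and $9e^{-18}<2^{-16}$. For the other claims, we drop the index $t$ and use primes for the next state.

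OUT and RETRY keep the center, so $a'=\min\{a,j'\}$ and $z'=\max\{z-1,0\}$. An honest OUT implies $|x-\theta|\ge3w_j$, and hence $z\ge1$.

An honest IN implies $x+(i-1)w_j\le\theta\le x+(i+1)w_j$. Projection onto $[0,1]$ does not increase the distance to $\theta$. Hence $|x'-\theta|\le w_j=2w_{j+1}$ and $z'=0$.

Any IN satisfies $|x'-\theta|\le2w_a+3w_j\le2w_{a-2}$. Hence $a'\ge a-2$ and $z'\le z+3$.

Since $u=v-4z$, these facts give the following table, which contains all the claims.

| Move | $v'-v$ | $z'$ | $u'-u$ |
|---|---|---|---|
| RETRY | $1$ or $3$ | $\max\{z-1,0\}$ | $\ge1$ |
| honest OUT | in $[-3,0]$ | $z-1$ | $\ge1$ |
| any OUT | in $[-3,0]$ | $\max\{z-1,0\}$ | $\ge-3$ |
| honest IN | $1$ or $2$ | $0$ | $\ge1$ |
| any IN | $1$ or $2$ | $\le z+3$ | $\ge-11$ |

∎

### A.4 Proof of Lemma 4

**Step 1: drift.** By Lemma 3,
$$\mathbb E[2^{-u_{t+1}}\mid\mathcal F_t]\le(\tfrac12+2^{11}\cdot2^{-16})2^{-u_t}\le0.6\cdot2^{-u_t}.$$
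Hence for any stopping time $\sigma$, on the event that it is finite,
$$\mathbb P\{u_{\sigma+k}\le y\mid\mathcal F_\sigma\}\le2^{y-u_\sigma}(0.6)^k .\tag{3}$$
Taking $\sigma=1$ and using Borel–Cantelli shows that $u_t\to\infty$ almost surely. Taking $\sigma$ to be the first visit of $u_t$ to an integer $i$ shows that the expected number of visits to $i$ is at most $\sum_{k\ge0}(0.6)^k=2.5$.

**Step 2: the overshoot on entry.** Let $\tau$ be the first round with $v_\tau\ge p$. It is almost surely finite because $v_t\ge u_t$. Define $W_t:=2^{v_t-p+4z_t}$. Then $W_1=2^{2-p}\le1$.

By Lemma 3, any round multiplies $W_t$ by at most $2^{15}$. An honest round multiplies it by at most $1/2$ if $z_t\ge1$, and by at most $8$ if $z_t=0$. When $z_t=0$ we have $W_t=2^{u_t-p}$. In both cases,
$$\mathbb E[W_{t+1}\mid\mathcal F_t]\le W_t+8\cdot2^{u_t-p}.$$
For $t<\tau$ we have $u_t<p$. Optional stopping at bounded times, Fatou's lemma and Step 1 give
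$$\mathbb EW_\tau\le1+8\cdot2.5\sum_{i<p}2^{i-p}=21 .$$
Since $v_\tau\ge p$, we have $2^{p-u_\tau}=2^{p-v_\tau+4z_\tau}\le W_\tau$. Thus $\mathbb E2^{p-u_\tau}\le21$.

**Step 3: the count.** No round before $\tau$ is counted. If $K(p,q)>k_0$ for an integer $k_0$, then $u_{\tau+k}\le q$ for some $k\ge k_0$. By (3) and Step 2, this has probability at most
$$21\cdot2^{q-p}\cdot2.5\,(0.6)^{k_0}\le e^{4+q-p-k_0/2}.$$
Take $k_0=\lceil2(q-p+s+4)\rceil$. ∎

### A.5 Proof of Lemma 5

Consider a sharp round and drop the index $t$.

Suppose $j\le J$. Every tested point at distance at least $w_j/2$ from $\theta$ then receives its correct sign. If $|x-\theta|\le3.5w_j$, some $|i|\le3$ has $|x+iw_j-\theta|\le w_j/2$. Its two neighbors receive $-$ and $+$, so the move is IN. If $|x-\theta|>3.5w_j$, then $\sigma_3=-$ or $\sigma_{-3}=+$, so the move is not RETRY.

Suppose $j>J$ and the round is not settled. Then $|x-\theta|>4\cdot2^{-J}$ and $w_j\le2^{-J}$. Both points $x\pm3w_j$ lie on the same side of $\theta$ as $x$, at distance more than $2^{-J}$. Again $\sigma_3=-$ or $\sigma_{-3}=+$. This proves the first claim.

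Now suppose the round is settled, so that $j\ge J$. If the move is IN with index $i$, sharpness gives
$$x+(i-1)w_j<\theta+2^{-J},\qquad x+(i+1)w_j>\theta-2^{-J}.$$
The new center is therefore within $w_j+2^{-J}\le3\cdot2^{-J}$ of $\theta$, and the next round is settled.

If the move is not IN, then $j>J$, because a sharp settled round with $j=J$ has $|x-\theta|\le2w_j$ and makes an IN move. The center is unchanged and the new depth is at least $J$, so the next round is settled. ∎

### A.6 Proof of Theorem 6

Put $s:=\log(3/\delta)$. Let $T$ be the round containing the $n$-th query, and define
$$B:=\sum_{t\le T}M_t\,\mathbf 1\{\text{round }t\text{ is not settled}\}.$$
At most $9B$ of the $n$ recorded centers are farther than $4\cdot2^{-J}$ from $\theta$. It suffices to show that $9B<n/2$ with probability at least $1-\delta$.

Call round $t$ *large* if $M_t\ge144\,m_{\min\{j_t,J\}}$, and *small* otherwise.

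**Step 1: large rounds that are not sharp.** Let $G$ be the sum of $M_t$ over such rounds with $t<T$. In a large round, write $m=m_{\min\{j_t,J\}}$. Each point in the definition of sharpness has a mean of the correct sign and of size at least $m^{-1/2}$. Also $6\sqrt{M_t}\le M_tm^{-1/2}/2$. The round therefore fails to be sharp with conditional probability at most $9e^{-M_t/(8m)}$.

Let $\lambda:=1/(16m_J)\le1/(16m)$. Using $e^y-1\le ye^y$ and $9e^{-9}<1/64$, we get for a large round
$$\mathbb E\big[e^{\lambda M_t\mathbf 1\{\text{not sharp}\}}\mid\mathcal F_t\big]\le1+9\lambda M_te^{-M_t/(16m)}\le e^{\lambda M_t/64}.$$
The event $\{t<T\}=\{9\sum_{i\le t}M_i<n\}$ belongs to $\mathcal F_t$, and $T\le n$. Iterating the last bound gives $\mathbb E\exp(\lambda G-\lambda\sum_{t<T}M_t/64)\le1$. Since $\sum_{t<T}M_t<n/9$, with probability at least $1-e^{-s}$,
$$G\le\frac n{576}+16m_Js.\tag{4}$$

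**Step 2: small rounds.** Let $\ell^*$ be the largest integer with $2^{\ell^*}<144m_J$. For $0\le\ell\le\ell^*$, let $j(\ell)$ be the least $j\in\{1,\dots,J\}$ with $2^\ell<144m_j$. Define
$$K_\ell:=K\big(2j(\ell)+\ell,\ 2J+\ell+12\big),\qquad S:=\sum_{\ell=0}^{\ell^*}2^\ell K_\ell .$$

Suppose round $t$ is small, $\ell_t=\ell$, and round $t+1$ is not settled. Then $\ell\le\ell^*$ and $j_t\ge j(\ell)$, so $v_t\ge2j(\ell)+\ell$. By Lemma 3,
$$u_t\le u_{t+1}+11\le2a_{t+1}+\ell_{t+1}+11\le2J+\ell+12 .$$
Hence round $t$ is counted by $K_\ell$. Since $j(0)=1$, every unsettled round with $M_t=1$ is also counted by $K_0$.

Apply Lemma 4 to $K_\ell$ with parameter $s+\ell^*-\ell$. With probability at least $1-2e^{-s}$, for all $\ell$,
$$K_\ell\le4(J-j(\ell))+2(\ell^*-\ell)+2s+33 .$$
Exchanging the order of summation gives
$$\sum_{\ell=0}^{\ell^*}2^\ell(J-j(\ell)+1)=\sum_{j=1}^J\ \sum_{\ell\ge0:\,2^\ell<144m_j}2^\ell\le288H_J .$$
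Both $\sum_\ell2^\ell$ and $\sum_\ell2^\ell(\ell^*-\ell)$ are at most $2^{\ell^*+1}\le288m_J$. Since $m_J\le H_J$, on this event
$$S\le C(H_J+m_Js).\tag{5}$$

**Step 3: charging the unsettled rounds.** Every unsettled round $t\le T$ is of one of three types.

1. $M_t=1$. This includes $t=1$. These rounds contribute at most $K_0\le S$ to $B$.
2. $M_t\ge2$ and round $t-1$ is sharp. By Lemma 5, round $t-1$ is unsettled and does not end in RETRY. Thus $M_t=M_{t-1}/2$, and these rounds contribute at most $B/2$.
3. $M_t\ge2$ and round $t-1$ is not sharp. Here $M_t\le8M_{t-1}$. The batch $M_{t-1}$ is counted in $G$ if that round is large, and in $S$ if it is small. These rounds contribute at most $8(G+S)$.

It follows that $B\le18S+16G$. By (4) and (5), with probability at least $1-3e^{-s}=1-\delta$,
$$9B\le n/4+C(H_J+m_Js).$$
Finally, $H_J+m_Js\le3N_\Delta(J,\delta)$. The right side is therefore below $n/2$ when $C_0$ is a sufficiently large universal constant. ∎

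### A.7 Proof of Corollary 7

Solving $n=C_0N_\Delta(J,\delta)$ for $\delta$ gives
$$\mathbb P\{|\hat\theta_n-\theta|>4\cdot2^{-J}\}\le\exp\Big(\frac{H_J}{m_J}-\frac n{C_0m_J}\Big),\tag{6}$$
which is trivially true when the right side is at least one.

Under Tsybakov noise, $H_J/m_J\le(1-4^{1-\kappa})^{-1}$. The error never exceeds one, so let $\epsilon\le1$ and choose $J$ with $4\cdot2^{-J}\le\epsilon<8\cdot2^{-J}$. Then $m_J\le\mu^{-2}(8/\epsilon)^{2\kappa-2}$, and (6) gives the tail bound. Integrating it gives the moment bound.

Under bounded noise, $H_J/m_J=J$ and $m_J=\mu^{-2}$. Take $J=\lceil n\mu^2/(2C_0)\rceil$. The expected error is at most $4\cdot2^{-J}+e^{1-n\mu^2/(2C_0)}$. ∎

### A.8 Proof of Theorem 8

If $|\hat\theta-\theta|>\epsilon$ in stage $k$, both verification points lie on the same side of $\theta$. By A2, the stage then returns with probability at most $e^{-b_k^2/2^{k+1}}=\delta/(2k^2)$. These probabilities sum to less than $\delta$.

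There is a $k_0$ with $2^{k_0}=O(N_\Delta(J,\delta)+m_J\log\log(16m_J))$ such that every $k\ge k_0$ satisfies
$$2^k\ge C_0N_\Delta(J,1/8)\qquad\text{and}\qquad2^k\ge24m_J\log(2k^2/\delta).$$
In such a stage, Theorem 6 gives $|\hat\theta-\theta|\le4\cdot2^{-J}$ with probability at least $7/8$. The verification points then lie on opposite sides of $\theta$, each at distance at least $2^{-J}$. Since $b_k\le2^km_J^{-1/2}/2$, verification fails with probability at most $2e^{-2^k/(8m_J)}\le1/8$.

Each stage $k\ge k_0$ therefore returns with conditional probability at least $3/4$. Stage $k$ costs $3\cdot2^k$ queries, so the expected total is at most $3\cdot2^{k_0}+3\sum_{i\ge0}2^{k_0+i}4^{-i}=O(2^{k_0})$. ∎

### A.9 Proof of Theorem 9

A *$D$-local estimator*, where $D\ge1$, receives a nonempty $V\subseteq\mathcal H$, an integer $M\ge0$ and a number $s\ge1$. It uses at most $M$ labels and returns a number $U\ge0$ and a function $\hat R$ on $V$ with finitely many values. We require two properties.

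- With probability at least $1-e^{-s}$ it *succeeds*, meaning that $|\hat R(h)-\hat R(h')-R(h)+R(h')|\le U$ for all $h,h'\in V$.
- If $h^*\in V$, then $U\le r\sqrt{Ds/(M+1)}$, where $r$ is the $\rho$-diameter of $V$.

The *trivial estimate* $\hat R=0$, $U=r$ always succeeds. We use it whenever $M=0$ or $r=0$.

**Step 1: a local estimator gives the rate.** Let $I:=\lceil\log_2n\rceil$ and $V_I:=\mathcal H$. For $i=I,\dots,1$, run the estimator on $V_i$ with $M=\lfloor n2^{-i}\rfloor$ and $s=2^i$, and set
$$V_{i-1}:=\{h\in V_i:\hat R(h)\le\min_{V_i}\hat R+U\}.$$
Return any $\hat h\in V_0$. This uses at most $n$ labels.

Let $\epsilon_i:=\sup_{h\in V_i}R(h)-R(h^*)$. Suppose $h^*\in V_i$ and stage $i$ succeeds. Then $h^*\in V_{i-1}$ and $\epsilon_{i-1}\le2U$. By (1), the diameter of $V_i$ is at most $2A\epsilon_i^{1/\kappa}$. Hence
$$\epsilon_{i-1}\le\xi\,2^i\epsilon_i^{1/\kappa},\qquad \xi:=4A\sqrt{D/n}.$$

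Put $\gamma:=\kappa/(\kappa-1)$ and $E_i:=(\xi2^{i+\gamma})^\gamma$. Then $E_I\ge1\ge\epsilon_I$. Since $\gamma/\kappa=\gamma-1$, we also have $\xi2^iE_i^{1/\kappa}=E_{i-1}$. By induction, $\epsilon_i\le E_i$ whenever stages $I,\dots,i+1$ all succeed.

The sets are nested. If stage $i$ is the first to fail, the output lies in $V_i$ and has excess risk at most $E_i$. Therefore
$$\mathbb ER(\hat h)-R(h^*)\le E_0+\sum_{i\ge1}e^{-2^i}E_i\le C_\kappa\xi^\gamma,$$
which is the claimed rate. It remains to construct the estimators.

**Step 2: estimation on one region.** We use the following standard inequality. It combines the moment bound for VC-type classes [13], the covering bound of [16], and Bousquet's inequality [4]. Suppose any two members of a class of VC dimension at most $d$ disagree with probability at most $\sigma^2\in(0,1]$. Given $M$ independent examples, with probability at least $1-e^{-s}$, all empirical risk differences are within
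$$C\big(\sigma\sqrt{\Lambda/M}+\Lambda/M\big)$$
of their means, where $\Lambda=d\log(e/\sigma^2)+s$.

Let $Q$ be a region with $P_X(Q)\le p$. Suppose $P_X(Q\cap\{h\ne h'\})\le b$ for all $h,h'\in V$, where $0<b\le p$. Draw $M$ examples conditioned on $Q$ and multiply the empirical risks by $P_X(Q)$, skipping $Q$ if it has zero mass. Apply the inequality with $\sigma^2=\min\{1,b/P_X(Q)\}$. With probability at least $1-e^{-s}$, this estimates the contribution of $Q$ to all risk differences within
$$C\big(\sqrt{pb\Lambda/M}+p\Lambda/M\big),\qquad\Lambda=d\log(ep/b)+s.\tag{7}$$

**Step 3: part (a).** Take $Q=\mathrm{DIS}(V)$, $p=P_X(Q)$ and $b=r$. Points outside $Q$ contribute nothing to risk differences. Use this estimate with $U$ given by (7), or the trivial estimate if its $U$ is smaller.

If $h^*\in V$, then $p\le\vartheta r$. Hence $p\Lambda/(rM)\le\beta$, where $\beta:=2\vartheta d\log(e\vartheta)s/M$. It follows that
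$$U\le r\min\{1,C(\sqrt\beta+\beta)\}\le Cr\sqrt\beta .$$
Since $M+1\le2M$, this is a $D$-local estimator with $D=C\vartheta d\log(e\vartheta)$. It does not use the value of $\vartheta$.

**Step 4: part (b).** We use three facts about isotropic log-concave distributions [3, 18]:

- Two homogeneous halfspaces at angle $\varphi$ disagree with probability at least $c\varphi$.
- One-dimensional marginals have density at most $1$.
- Two-dimensional marginals have density at most $Ce^{-c\|y\|}$ at $y$.

Fix a member of $V$ with unit normal $w$. Any other member, with unit normal $w'$, makes an angle $\varphi\le Cr$ with it. Project onto a plane containing $w$ and $w'$. The two classifiers disagree on a double wedge of angle $\varphi$, on which
$$|w\cdot y|\le|(w-w')\cdot y|\le\varphi\|y\|.$$
A point of this wedge with $|w\cdot y|\ge(k-1)r$ therefore has $\|y\|\ge(k-1)/C$. Integrating the density bound in polar coordinates and using the triangle inequality gives universal constants $C_1\ge2$ and $c_1\in(0,1]$ such that
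$$P_X\{h\ne h',\ |w\cdot X|\ge(k-1)r\}\le C_1re^{-c_1k}\tag{8}$$
for all $h,h'\in V$ and $k\ge1$.

Let $\beta:=ds/M$ and $L:=\lceil c_1^{-1}\log(1/\beta)\rceil$. If $\beta$ exceeds a small universal constant, use the trivial estimate, for which $U\le Cr\sqrt\beta$. Otherwise $2L^2\le1/\beta\le M$. For $k=1,\dots,L$, apply Step 2 to the region
$$Q_k:=\{x:(k-1)r\le|w\cdot x|<kr\},$$
which has mass at most $2r$. Use $p=C_1r$, $b=C_1re^{-c_1k}$, confidence parameter $s+k$, and $\lfloor M/(2k^2)\rfloor\ge M/(4k^2)$ labels. The corresponding $\Lambda$ is at most $4kds$.

These estimates use at most $M$ labels in total and all succeed with probability at least $1-e^{-s}$. Let $\hat R$ be their sum. By (8), the points outside the $L$ regions contribute at most $C_1r\beta$ to any risk difference. By (7), we may take
$$U=Cr\sum_{k=1}^L\big(e^{-c_1k/2}k^{3/2}\sqrt\beta+k^3\beta\big)+C_1r\beta\le Cr\big(\sqrt\beta+L^4\beta\big)\le Cr\sqrt\beta .$$
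This is a $D$-local estimator with $D=Cd$, which completes the proof. ∎
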